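# Rescaled SI-ADMM: A Geometric Rate and Optimal Sample Complexity for Nonsmooth Stochastic Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Shanbhag showed that a stochastic inexact ADMM (SI-ADMM) minimizes $\mathbb E[\tilde f(x,\xi)]+\mathbb E[\tilde g(y,\xi)]$ subject to $Ax+By=b$, to mean-squared error $\epsilon$, in $\mathcal O(\log(1/\epsilon))$ ADMM steps with $\mathcal O(1/\epsilon)$ sampled gradients. Their theorem requires both functions to be strongly convex and to have Lipschitz gradients. We remove the smoothness requirement by letting ADMM learn a matrix penalty from its own randomly perturbed iterates. For $\mu$-strongly convex objectives, $p$ coupling constraints, and sampled subgradients with second moment at most $G^2$, we prove that: (i) the iterates converge almost surely; (ii) the mean-squared error decays geometrically, its bound halving every $\mathcal O((p\log 2p)^{3/2})$ ADMM steps, whatever the conditioning of the functions and matrices; (iii) the sample complexity is $\mathcal O(G^2/(\mu^2\epsilon))$ plus lower-order terms. The constant in (iii) is absolute, so the leading term is minimax optimal and free of all dimensions.

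## I. Introduction

The alternating direction method of multipliers (ADMM) lets two parties minimize a sum of convex functions under a linear coupling while each works only with its own function [2]. This paper concerns the case in which both functions are expectations:

$$\min_{x\in\mathcal X,\;y\in\mathcal Y}\ f(x)+g(y)\quad\text{subject to}\quad Ax+By=b. \tag{SOpt}$$

Here $f(x)\triangleq\mathbb E[\tilde f(x,\xi)]$, $g(y)\triangleq\mathbb E[\tilde g(y,\xi)]$, $A\in\mathbb R^{p\times n}$, $B\in\mathbb R^{p\times m}$, and $\mathcal X,\mathcal Y$ are closed convex sets. Two costs matter. One is the number of sampled subgradients. The other is the number of ADMM steps, since every step requires an exchange between the parties.

**Motivation.** Xie and Shanbhag [1] made both costs small. Their scheme solves the ADMM subproblems by stochastic approximation (SA) with geometrically growing sample sizes. It needs $\mathcal O(\log(1/\epsilon))$ steps and $\mathcal O(1/\epsilon)$ samples. The proof perturbs the contraction of Deng and Yin [3], and assumes Lipschitz gradients and $\mathcal X\times\mathcal Y=\mathbb R^{n+m}$. This leaves out nonsmooth recourse costs and losses, as well as local constraints. Some regularity is necessary when the penalty is fixed: otherwise even exact ADMM can be sublinear (Remark 1).

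**Stochastic generalizations.** The stochastic ADMM schemes in [4], [5] allow nonsmooth terms but update the multiplier after every sample. The recent scheme in [6] also has a sublinear rate. Gradient sliding [7] and communication sliding [8] keep $\mathcal O(1/\epsilon)$ samples with $\mathcal O(1/\sqrt\epsilon)$ exchanges. For a broad class of methods, that count cannot be improved uniformly in the dimension [9]. Parallel methods such as [10] exploit the dimension, but their number of rounds is still polynomial in $1/\epsilon$.

Cutting-plane methods need only logarithmically many exchanges [11], [12]. Their usual analysis, however, asks each cut to be as accurate as the answer. Under a second-moment assumption, the resulting sample bounds therefore carry a factor of the dimension; see [13]. We know of no earlier method for nonsmooth (SOpt) that combines $\mathrm{poly}(p)\log(1/\epsilon)$ exchanges with the optimal dimension-free number of subgradient evaluations.

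**Adaptive penalties.** Balancing primal and dual progress with a scalar parameter is a standard device [14], [15], and matrix penalties for smooth problems are studied in [16]. Our update is a matrix form of such balancing. It also draws on Shor's space dilation [17] and on the rescaled perceptron of Dunagan and Vempala [18], which stretches space along the outcome of a randomly started iteration.

**Contributions.** We propose a rescaled scheme, **RSI-ADMM**, with the following guarantees.

**(i) Contraction without smoothness.** A cycle of $\mathcal O(\log 2p)$ ADMM steps and one rescaling contracts the natural ADMM potential by $1-\Omega(1/p)$ in expectation, up to the subproblem errors (Proposition 2). This is the main new ingredient.

**(ii) Almost-sure convergence.** The iterates converge a.s. when the reciprocals of the sample sizes are summable (Theorem 3).

**(iii) Geometric rate and optimal sample complexity.** Both conclusions of the rate theorem in [1] hold for the primal iterates without differentiability, rank conditions or error bounds (Theorem 4). Under the hypotheses of [1], the multiplier is recovered at the same rate (Corollary 1).

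**Table I.** Cost of reaching mean-squared error $\epsilon$ for strongly convex objectives.

| Scheme | Lipschitz gradients | Exchanges | Sampled subgradients |
|---|---|---|---|
| SI-ADMM [1] | required | $\mathcal O(\log\frac1\epsilon)$ | $\mathcal O(1/\epsilon)$ |
| Stochastic ADMM [4], [5] | not required | $\tilde{\mathcal O}(1/\epsilon)$ | $\tilde{\mathcal O}(1/\epsilon)$ |
| Communication sliding [8] | not required | $\mathcal O(1/\sqrt\epsilon)$ | $\mathcal O(1/\epsilon)$ |
| Cutting planes with sampled cuts | not required | $\tilde{\mathcal O}(p\log\frac1\epsilon)$ | $\tilde{\mathcal O}(p\,G^2/(\mu^2\epsilon))$ |
| **RSI-ADMM** | not required | $\mathcal O((p\log2p)^{3/2}\log\frac1\epsilon)$ | $\mathcal O(G^2/(\mu^2\epsilon))$ + lower order |

Section II builds the scheme and its error bounds, and Section III proves the convergence results. Section IV gives examples and Section V concludes. The longest proof is in the Appendix.

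**Notation.** Norms are Euclidean, $z\triangleq(x;y)$, and $t_+\triangleq\max\{t,0\}$. We write $a\lesssim a'$ when $a\le ca'$ for an absolute constant $c$. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

## II. A rescaled stochastic ADMM scheme

Section II-A describes ADMM with a matrix penalty, and Section II-B analyzes the subproblem solver. Section II-C defines the scheme, and Section II-D derives its recursive inequalities.

### A. ADMM with a matrix penalty

The following assumptions are in force throughout.

**Assumption 1.** There is a KKT point $(x^*,y^*,\lambda^*)$. That is, $Ax^*+By^*=b$, the point $x^*$ minimizes $f-\langle\lambda^*,A\,\cdot\rangle$ over $\mathcal X$, and $y^*$ minimizes $g-\langle\lambda^*,B\,\cdot\rangle$ over $\mathcal Y$.

**Assumption 2.** The functions $f$ and $g$ are $\mu$-strongly convex on $\mathcal X$ and $\mathcal Y$.

**Assumption 3.** At each $x\in\mathcal X$, a fresh independent sample gives a vector $\tilde f'(x,\xi)$ whose mean $f'(x)$ is a subgradient of $f$, with $\mathbb E\|\tilde f'(x,\xi)\|^2\le G^2$. The same holds for $g$ on $\mathcal Y$.

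It follows that $f$ and $g$ are $G$-Lipschitz and that the two sets are bounded. Unconstrained problems are treated in Section IV-A. The multiplier need not be unique, and we fix any one. By Assumptions 1 and 2,

$$P^x(x)\triangleq f(x)-f(x^*)-\langle\lambda^*,A(x-x^*)\rangle\ \ge\ \tfrac\mu2\|x-x^*\|^2, \tag{1}$$

and likewise for $P^y(y)$. For comparison, we recall the result to be improved. Our proofs do not use it.

**Theorem 1** ([1, Theorems 4 and 5]). *Let $\mathcal X=\mathbb R^n$ and $\mathcal Y=\mathbb R^m$, let a KKT point exist, and let $[A\ B]$ have full row rank. Suppose $f,g$ are strongly convex with Lipschitz gradients, and the gradient noise is unbiased with variance growing at most quadratically. With suitable parameters and geometrically growing sample sizes, the primal-dual iterates of SI-ADMM converge a.s. and geometrically in mean square. The sample complexity is $\mathcal O(1/\epsilon)$.*

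Fix an invertible $R\in\mathbb R^{p\times p}$, an anchor $\hat z=(\hat x;\hat y)\in\mathcal X\times\mathcal Y$, and $\nu\ge0$. Put $f_\nu\triangleq f+\frac\nu2\|\cdot-\hat x\|^2$ and $g_\nu\triangleq g+\frac\nu2\|\cdot-\hat y\|^2$. An **ADMM step at $w\in\mathbb R^p$** computes

$$\begin{aligned}
x&\approx\arg\min_{\mathcal X}\ f_\nu(x)+\tfrac12\|RAx-w\|^2, & s&\triangleq RAx,\quad v\triangleq w-s,\\
y&\approx\arg\min_{\mathcal Y}\ g_\nu(y)+\tfrac12\|RBy-(Rb-s+v)\|^2, & r&\triangleq R(b-Ax-By),
\end{aligned}\tag{2}$$

and proposes $w+r$ as the next point. For $\nu=0$ and exact minimization, this is classical ADMM in Douglas–Rachford form [19], with multiplier $R^Tv$ and penalty matrix $R^TR$.

Write $u\triangleq(s;v)$, $s^*\triangleq RAx^*$, $v^*\triangleq R^{-T}\lambda^*$ and $w^*\triangleq s^*+v^*$. The potential is

$$\Theta(R,w)\triangleq\|w-w^*\|^2 .$$

We also put $q^x\triangleq\langle s-s^*,v-v^*\rangle$, $q^y\triangleq\langle RB(y-y^*),v+r-v^*\rangle$ and $q\triangleq q^x+q^y$. The outputs of the exact step are denoted by $z^\circ(w)$, $u^\circ(w)$ and $r^\circ(w)$. The next lemma is standard.

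**Lemma 1.** *(i) Every step, exact or not, satisfies*

$$\langle r,w^*-w\rangle=\|r\|^2+q,\qquad \Theta(R,w+r)=\Theta(R,w)-\|r\|^2-2q. \tag{3}$$

*(ii) The maps $u^\circ$, $r^\circ$, $\sqrt\nu z^\circ$ and $w\mapsto w+r^\circ(w)$ are 1-Lipschitz.*

*Proof.* Substituting $RB(y-y^*)=-r-(s-s^*)$ into $q^y$ gives (i).

For (ii), let $\mathrm d$ denote the difference between two exact steps. The optimality conditions give $\langle \mathrm ds,\mathrm dv\rangle\ge\nu\|\mathrm dx\|^2$ and $\langle RB\,\mathrm dy,\mathrm dv+\mathrm dr\rangle\ge\nu\|\mathrm dy\|^2$. The first implies $\|\mathrm du\|\le\|\mathrm dw\|$. Adding the two and using $RB\,\mathrm dy=-\mathrm dr-\mathrm ds$ yields

$$\|\mathrm dw+\mathrm dr\|^2+\|\mathrm dr\|^2+2\nu\|\mathrm dz\|^2\le\|\mathrm dw\|^2 .\qquad\blacksquare$$

**Remark 1.** A fixed penalty $\rho$ does not give a geometric rate under our assumptions. Take $f(x)=\frac12x^2+\frac23|x|^{3/2}$ on $[-1,1]$, with $A=1$, $B=b=0$ and $\lambda_0\in(0,1]$. Exact ADMM gives $\lambda_{k+1}=\lambda_k-\rho x_{k+1}=x_{k+1}+\sqrt{x_{k+1}}$. Hence $1/\lambda_{k+1}-1/\lambda_k\to\rho$ and $x_k\sim(\rho k)^{-2}$.

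### B. Stochastic approximation for the subproblems

Let $\nu>0$. Both subproblems in (2) have the form

$$\min_{x\in\mathcal X}\ f(x)+h(x),\qquad h(x)\triangleq\tfrac\nu2\|x-\hat x\|^2+\tfrac12\|Hx-w\|^2 .$$

Since $R$ will change, we need error bounds that do not involve $H$. We use Lan's sliding iteration [7]:

$$x_{j+1}:=\arg\min_{x\in\mathcal X}\ \langle F_j,x\rangle+h(x)+\tfrac{\beta_j}2\|x-x_j\|^2,\qquad \beta_j\triangleq\tfrac{\nu j}2,\quad j=1,\dots,T. \tag{SA}$$

Its output is $\bar x\triangleq\sum_{j=1}^T a_jx_{j+1}$, where $a_j\triangleq(j+1)/S$ and $S\triangleq T(T+3)/2$. Its last iterate is $x^+\triangleq x_{T+1}$. There are two modes.

- **Plain:** $x_1:=\hat x$ and $F_j:=\tilde f'(x_j,\xi_j)$.
- **Truncated:** $x_1:=\arg\min_{\mathcal X}h$, and $F_j:=\tilde f'(x_j,\xi_j)$ if this vector has norm at most $G\sqrt T$, while $F_j:=0$ otherwise. Truncation is a known remedy for heavy tails [20].

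Let $x^\circ$ minimize $f+h$ over $\mathcal X$, and define

$$\Delta(x',x)\triangleq f_\nu(x')-f_\nu(x)-\langle w-Hx',H(x'-x)\rangle .$$

This function is convex in $x'$ and equals $(f+h)(x')-(f+h)(x)+\frac12\|H(x'-x)\|^2$. Consequently

$$\Delta(x',x^\circ)\ge\tfrac\nu2\|x'-x^\circ\|^2+\|H(x'-x^\circ)\|^2. \tag{4}$$

**Lemma 2.** *Let $\delta\triangleq G^2/(\nu T)$ and $\bar\nu\triangleq\nu(1+1/S)\le\frac32\nu$.*

*(i) In plain mode, every fixed $x\in\mathcal X$ satisfies*

$$\mathbb E\big[f(\bar x)-f(x)-\langle w-H\bar x,H(\bar x-x)\rangle\big]\le\tfrac{\bar\nu}2\big(\|x-\hat x\|^2-\mathbb E\|x-x^+\|^2\big)+16\delta .$$

*(ii) In truncated mode, the error $Z\triangleq\sup_{x\in\mathcal X}\Delta(\bar x,x)\ge0$ satisfies $\mathbb E[Z^2]\lesssim\delta^2$.*

*Proof.* Put $\zeta_j\triangleq F_j-f'(x_j)$. Convexity and Lipschitz continuity give

$$f(x_{j+1})-f(x)\le\langle F_j,x_{j+1}-x\rangle+(G+\|F_j\|)\|x_{j+1}-x_j\|+\langle\zeta_j,x-x_j\rangle .$$

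Combining this with the optimality condition of (SA) and Young's inequality, we obtain for all $x\in\mathcal X$

$$\Delta(x_{j+1},x)\le\tfrac{\beta_j}2\|x-x_j\|^2-\tfrac{\beta_j+\nu}2\|x-x_{j+1}\|^2+\tfrac{G^2+\|F_j\|^2}{\beta_j}+\langle\zeta_j,x-x_j\rangle. \tag{5}$$

Multiply by $a_j$ and sum. The distances telescope, and $a_j/\beta_j\le8/(\nu T^2)$. With $Q\triangleq\frac8{\nu T^2}\sum_j(G^2+\|F_j\|^2)$, this gives

$$\Delta(\bar x,x)\le\tfrac\nu{2S}\|x-x_1\|^2-\tfrac{\bar\nu}2\|x-x^+\|^2+Q+\sum_ja_j\langle\zeta_j,x-x_j\rangle. \tag{6}$$

(i) Here $x_1=\hat x$, the last sum has mean zero, and $\mathbb E[Q]\le16\delta$. Expand $f_\nu$ and drop the term $\frac\nu2\|\bar x-\hat x\|^2$ on the left.

(ii) The optimality conditions for $x_1$ and $x_{j+1}$ give

$$(\beta_j+\nu)\|x_{j+1}-x_1\|\le\beta_j\|x_j-x_1\|+\|F_j\|,$$

so $\|x^+-x_1\|\le G\sqrt T/\nu$. Since $S\ge\max\{2,T^2/2\}$, the first two terms on the right of (6) total at most $2\delta-\frac\nu4\|x-x^+\|^2$. Put $\bar\zeta\triangleq\sum_ja_j\zeta_j$ and $\mathcal M\triangleq\sum_ja_j\langle\zeta_j,x^\circ-x_j\rangle$. Then

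$$\Delta(\bar x,x)\le2\delta+Q+\mathcal M-\tfrac\nu4\|x-x^+\|^2+\langle\bar\zeta,x-x^\circ\rangle .$$

Taking $x=x^\circ$ shows that $\frac\nu4\|x^\circ-x^+\|^2\le2\delta+Q+\mathcal M$. For general $x$, split $x-x^\circ$ at $x^+$ and apply Young's inequality twice. This yields

$$Z\le2(2\delta+Q+\mathcal M)+2\|\bar\zeta\|^2/\nu. \tag{7}$$

We now bound the second moment of each term. Truncation gives $\mathbb E\|F_j\|^4\le G^4T$, and hence $\mathbb E(\sum_j\|F_j\|^2)^2\le2T^2G^4$. Thus $\mathbb E[Q^2]\lesssim\delta^2$.

Each $\zeta_j$ is the sum of a bias of norm at most $G/\sqrt T$ and a martingale difference. The latter has norm at most $\|F_j\|+G$ and conditional second moment at most $G^2$. Burkholder's inequality [21] states that $\mathbb E\|\sum_j m_j\|^4\le81\,\mathbb E(\sum_j\|m_j\|^2)^2$ for Hilbert-space martingale differences $m_j$. As $a_j\le2/T$, it gives $\mathbb E\|\bar\zeta\|^4\lesssim G^4/T^2=\nu^2\delta^2$.

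Finally, let $t_j\triangleq(\nu/G)^2\,\mathbb E\|x_j-x^\circ\|^2$. Strong convexity of $h$ and Lipschitz continuity of $f$ give $t_1\le1$. By (4) and (5),

$$(j+4)t_{j+1}\le jt_j+16/j+4\sqrt{t_j/T}\le(j+1)t_j+20/j .$$

So $t_2\le10$, and $t_j\le20/j$ follows by induction. Treating the martingale and bias parts separately, and using $a_j\le4j/T^2$,

$$(\mathbb E[\mathcal M^2])^{1/2}\le\frac{G^2}\nu\Big[\Big(\sum_ja_j^2t_j\Big)^{1/2}+\sum_ja_j\sqrt{t_j/T}\Big]\lesssim\delta .$$

The claim follows from (7). $\blacksquare$

### C. RSI-ADMM: a rescaled stochastic inexact ADMM scheme

We call a step (2) *plain* or *truncated* according to the mode used for its two subproblems.

The idea behind the rescaling is as follows. ADMM never moves away from $w^*$, so a random perturbation that happens to point toward $w^*$ is not undone. The iterates therefore spread out along the unknown error. Spread in $s$ indicates a direction in which the penalty is too large, and spread in $v$ indicates one in which it is too small.

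Let $K\triangleq2^{15}$, and let $C\ge1$ and $\theta\in(0,\frac18]$ be absolute constants, fixed in the Appendix. For $1-\ell\le i\le\ell$, define

$$\ell\triangleq K+\lceil2K\log(p/\theta)\rceil,\qquad \kappa_i\triangleq\exp\Big(-\frac{|i-\frac12|}{2K}\Big),\qquad \pi_i\triangleq\frac{\kappa_i^2}{\sum_j\kappa_j^2}.$$

For the step with index $i$, put

$$d_i\triangleq\|r_i\|^2+\nu\|z_i-\hat z\|^2,\qquad \chi_i\triangleq d_i+\|u_i-u_0\|^2 .$$

> **Algorithm 1: one rescaling cycle**
>
> (0) Given $(R,w)$, $\hat z$, $\nu$ and $T$, let $\delta:=G^2/(\nu T)$ and $w_{1-\ell}:=w$.
>
> (1) For $i=1-\ell,\dots,0$, take a truncated step at $w_i$. If $i<0$, set $w_{i+1}:=w_i+r_i$.
>
> (2) Let $\tau^2:=\delta+\sum_{i\le0}\kappa_i\chi_i$. Draw $\eta$ uniformly from the $2p$ signed coordinate vectors, and set $w_1:=w_0+r_0+\tau\eta$.
>
> (3) For $i=1,\dots,\ell$, take a truncated step at $w_i$ and set $w_{i+1}:=w_i+r_i$.
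>
> (4) Let $\Sigma_s,\Sigma_v$ be the covariance matrices of $(s_i)$ and $(v_i)$ under the weights $\pi$. Set
> $$\Lambda:=C\tau^2+\sum_{i\ge1}\kappa_i\chi_i,\qquad E:=\theta(\Sigma_v-\Sigma_s)/\Lambda .$$
> Return $R':=e^ER$ and $w':=e^Es_0+e^{-E}v_0$.

The full scheme alternates between learning the penalty and using it. Let $\bar p\triangleq p\ell\lesssim p\log2p$. With the absolute constants $\gamma,c_0$ of Proposition 2 below, put

$$J\triangleq\lceil3p/\gamma\rceil,\qquad I\triangleq\lceil32c_0\bar p^{3/2}/\gamma\rceil .$$

> **Algorithm 2: RSI-ADMM**
>
> (0) Choose $z^0\in\mathcal X\times\mathcal Y$, $w^0\in\mathbb R^p$, an invertible $R_0$, and positive integers $N_k$. Let $k:=0$.
>
> (1) Starting from $(R_k,w^k)$, run $J$ consecutive cycles with $\hat z:=z^k$, $\nu:=\mu\sqrt{\bar p}$ and $T:=\lceil N_k/\bar p\rceil$. Call the result $(R_{k+1},w^{k+1})$.
>
> (2) With $R:=R_{k+1}$, $\nu:=\mu I/24$ and $T:=\lceil N_k/I\rceil$, take $I$ plain steps, starting from $w:=w^{k+1}$ and $\hat z:=z^k$. After each step, set $w:=w+r$ and $\hat z:=(x^+;y^+)$. Let $z^{k+1}$ be the average of the $I$ outputs $z$.
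>
> (3) Set $k:=k+1$ and return to (1).

One pass through (1) and (2) is an *epoch*. It uses $2\ell J+I\lesssim\bar p^{3/2}$ ADMM steps and $\lesssim N_k+\bar p^{3/2}$ sampled subgradients. In each step the parties exchange only $Ax$, $By$ and a bounded number of scalars, from which both can update $R$.

### D. Error bounds and recursive inequalities

Consider a truncated step. Let $Z\triangleq Z^x+Z^y$ be the sum of its two subproblem errors, so that $\mathbb E[Z^2\mid\text{past}]\lesssim\delta^2$. Define

$$D\triangleq\nu\|\hat z-z^*\|^2,\quad U\triangleq\nu\|z-\hat z\|^2,\quad \omega\triangleq\sqrt D(\sqrt U+2\sqrt Z)+2Z,\quad \Gamma\triangleq q+\omega .$$

We split $q^x=\Pi+\Pi^*$, where $\Pi\triangleq P^x(x)+\frac\nu2\|x-\hat x\|^2$. Part (iii) of the next lemma bounds the inner product of a primal displacement with the dual error, and conversely. This is what makes rescaling safe.

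**Lemma 3.** *Truncated steps satisfy the following.*

*(i) $\|u-u^\circ(w)\|+\|r-r^\circ(w)\|+\sqrt\nu\|z-z^\circ(w)\|\lesssim\sqrt Z$.*

*(ii) $0\le\Pi\le\Gamma$ and $-\omega\le\Pi^*\le\Gamma$. Moreover,*

$$\Theta(R,w+r)\le\Theta(R,w)-\tfrac12(\|r\|^2+U)+4D+6Z. \tag{8}$$

*(iii) For two steps $0$ and $i$ with the same $R,\hat z,\nu$, each of*

$$\big|\langle s_i-s_0,v_0-v^*\rangle-(\Pi_i-\Pi_0)\big|,\qquad \big|\langle v_i-v_0,s_0-s^*\rangle-(\Pi^*_i-\Pi^*_0)\big|$$

*is at most $Z_0+Z_i+\|u_i-u_0\|^2$.*

*Proof.* (i) For the $x$-block this is (4). The target $Rb+w-2s$ of the $y$-subproblem is then within $2\sqrt{Z^x}$ of its exact value. For the exact solution of that subproblem, both $RBy$ and $\sqrt\nu y$ are 1-Lipschitz in the target. A second use of (4) finishes the proof.

(ii) Let $U^x,D^x,\omega^x$ be the $x$-block versions of $U,D,\omega$. For $\alpha\in(0,\frac12]$ we have $\Delta(x,x+\alpha(x^*-x))\le Z^x$. Convexity of $f$ then gives

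$$P^x(x)-q^x+\nu\langle x-\hat x,x-x^*\rangle-\tfrac{\alpha\nu}2\|x-x^*\|^2\le Z^x/\alpha .$$

The inner-product term is at least $U^x-\sqrt{U^xD^x}$, and $\frac\nu2\|x-x^*\|^2\le U^x+D^x$. Also,

$$\inf_{0<\alpha\le1/2}(\alpha D^x+Z^x/\alpha)\le2\sqrt{D^xZ^x}+2Z^x .$$

Hence $\Pi=P^x(x)+U^x/2\le q^x+\omega^x$. In the same way, $P^y(y)+U^y/2\le q^y+\omega^y$.

Cauchy–Schwarz gives $\omega^x+\omega^y\le\omega$. The bounds on $\Pi$ and $\Pi^*$ follow, as does $\Gamma\ge U/2$. Since $\omega\le U/4+2D+3Z$, we get $q\ge U/4-2D-3Z$, and (3) gives (8).

(iii) Testing the $x$-subproblem of each step at the output of the other gives

$$\langle s_i-s_0,v_0-v^*\rangle\le\Pi_i-\Pi_0+Z_0,\qquad \langle s_i-s_0,v_i-v^*\rangle\ge\Pi_i-\Pi_0-Z_i .$$

The left sides differ by $\langle s_i-s_0,v_i-v_0\rangle$, whose modulus is at most $\frac12\|u_i-u_0\|^2$. This proves the first bound, with $\frac12\|u_i-u_0\|^2$ as its last term. The second follows from

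$$q^x_i-q^x_0=\langle s_i-s_0,v_0-v^*\rangle+\langle v_i-v_0,s_0-s^*\rangle+\langle s_i-s_0,v_i-v_0\rangle.\qquad\blacksquare$$

The next result takes the place of the Deng–Yin contraction.

**Proposition 2 (Contraction of a cycle).** *There are absolute constants $C,\theta,c_0$ and $\gamma\in(0,\frac12]$ such that, for every input of Algorithm 1,*

$$\mathbb E[\Theta(R',w')]\le\Big(1-\frac\gamma p\Big)\Theta(R,w)+c_0\ell(D+\delta).$$

*Proof.* See the Appendix. $\blacksquare$

Let $\mathcal F_k$ be the history before epoch $k$, and put

$$\Theta^k\triangleq\Theta(R_k,w^k),\qquad V_k\triangleq\|z^k-z^*\|^2+\frac{\Theta^k}{\mu I}.$$

**Lemma 4.** *For every $k\ge0$,*

$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le\frac18V_k+\frac{1537\,G^2}{\mu^2N_k}\quad\text{a.s.} \tag{9}$$

*Proof.* All expectations are conditional on $\mathcal F_k$. Write $\epsilon_k\triangleq G^2/(\mu^2N_k)$.

In part (1) of the epoch, $D+\delta\le\mu\sqrt{\bar p}\,(\|z^k-z^*\|^2+\epsilon_k)$. Apply Proposition 2 a total of $J$ times, and use $(1-\gamma/p)^J\le e^{-3}<\frac1{16}$. By the choice of $I$,

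$$\frac{\mathbb E[\Theta^{k+1}]}{\mu I}\le\frac{\Theta^k}{16\mu I}+\frac{c_0\bar p^{3/2}}{\gamma I}\big(\|z^k-z^*\|^2+\epsilon_k\big)\le\frac{V_k+\epsilon_k}{16}. \tag{10}$$

In part (2), $\delta\le24\mu\epsilon_k$. Apply Lemma 2(i) at $x^*$ and at $y^*$. For the $i$th step, with anchor $\hat z_i$, this gives

$$\mathbb E[P^x(x_i)+P^y(y_i)]\le\mathbb E[q_i]+\tfrac{\bar\nu}2\,\mathbb E\big[\|\hat z_i-z^*\|^2-\|\hat z_{i+1}-z^*\|^2\big]+32\delta .$$

By (3), $\sum_iq_i\le\Theta^{k+1}/2$. Average over $i$, and use (1), Jensen's inequality and $\bar\nu\le\mu I/16$ to obtain

$$\mathbb E\|z^{k+1}-z^*\|^2\le\frac{\mathbb E[\Theta^{k+1}]}{\mu I}+\frac1{16}\|z^k-z^*\|^2+1536\,\epsilon_k .$$

Add $\mathbb E[\Theta^{k+1}]/(\mu I)$ to both sides. Now use the first inequality in (10), in which $c_0\bar p^{3/2}/(\gamma I)\le\frac1{32}$. This gives (9). $\blacksquare$

## III. Convergence and rate analysis

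Both main results follow from (9) once the sample sizes are specified.

**Theorem 3 (a.s. convergence).** *Suppose Assumptions 1–3 hold and $\sum_k1/N_k<\infty$. Then the iterates of Algorithm 2 satisfy $z^k\to z^*$ a.s.*

*Proof.* Taking expectations in (9) and summing shows that $\sum_k\mathbb E[V_k]<\infty$. Hence $\sum_kV_k<\infty$ a.s. $\blacksquare$

**Theorem 4 (Geometric rate and optimal sample complexity).** *Suppose Assumptions 1–3 hold, and run Algorithm 2 with $N_k=2^k$.*

*(i) Each epoch has $\mathcal O((p\log2p)^{3/2})$ ADMM steps, and for all $k\ge0$,*

$$\mathbb E\|z^k-z^*\|^2\le8^{-k}V_0+\frac{4100\,G^2}{\mu^2}\,2^{-k}.$$

*(ii) For every $\epsilon>0$, the bound $\mathbb E\|z^k-z^*\|^2\le\epsilon$ is reached after at most*

$$\mathcal I(\epsilon)=\mathcal O\Big((p\log2p)^{3/2}\log\Big(2+\frac{V_0+G^2/\mu^2}\epsilon\Big)\Big)$$

*ADMM steps. The number of sampled subgradients used by then is*

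$$\mathcal O\Big(\frac{G^2}{\mu^2\epsilon}+\Big(\frac{V_0}\epsilon\Big)^{1/3}+\mathcal I(\epsilon)\Big).$$

*All constants hidden in $\mathcal O$ are absolute.*

*Proof.* (i) Unroll (9) and use $\sum_{j<k}8^{-(k-1-j)}2^{-j}\le\frac83\,2^{-k}$.

(ii) Let $k$ be the first index at which both terms in (i) are at most $\epsilon/2$. Then

$$2^k\lesssim1+\frac{G^2}{\mu^2\epsilon}+\Big(\frac{V_0}{\epsilon}\Big)^{1/3}.$$

The first $k$ epochs use $\lesssim k\bar p^{3/2}$ steps and $\lesssim2^k+k\bar p^{3/2}$ samples. $\blacksquare$

**Remark 2.** The leading term is optimal even with unlimited communication, by the classical two-point argument. Take the constraint $x=y$ on $\mathcal X=\mathcal Y=[-\frac G{2\mu},\frac G{2\mu}]$, with $g(y)=\frac\mu2y^2$ and $\tilde f(x,\xi)=\frac\mu2x^2-\xi x$. Let $\xi\sim\mathcal N(t,G^2/4)$, where $t=\pm G/(4\sqrt N)$. Assumptions 1–3 hold, and $x^*=t/(2\mu)$.

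The two laws of $N$ samples have Kullback–Leibler divergence $\frac12$, so their total variation distance is at most $\frac12$. For one of the two signs, any estimator therefore has mean-squared error at least $\frac12(t/2\mu)^2=G^2/(128\mu^2N)$.

**Remark 3.** If the subproblems can be solved exactly, then $Z=0$, and the proof of Proposition 2 applies with $\nu=0$ and any $\delta>0$. Every step then satisfies $\mu\|z-z^*\|^2\le2q\le\Theta(R,w)$. Repeating Algorithm 1 alone, with $\delta=4^{-j}$ in the $j$th cycle, thus halves a bound on the mean-squared error every $\mathcal O(p\log2p)$ ADMM steps.

## IV. Examples

### A. The smooth unconstrained setting

Under the hypotheses of Theorem 1, the conclusions extend to the multiplier. Let $L$ be a common Lipschitz constant of the two gradients. Suppose both noise variances at a point of norm $t$ are at most $\sigma_1^2t^2+\sigma_0^2$, and let $\rho_0\ge\max\{\|x^*\|,\|y^*\|\}$.

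Take $\mathcal X$ and $\mathcal Y$ to be the balls of radius $\rho_0$ about the origin. The KKT point remains one, and Assumption 3 holds with

$$G^2=\big(\max\{\|\nabla f(0)\|,\|\nabla g(0)\|\}+L\rho_0\big)^2+\sigma_1^2\rho_0^2+\sigma_0^2 .$$

The same reduction works for any locally bounded variance.

**Corollary 1.** *In this setting, let $M\triangleq[A\ B]$ and run Algorithm 2 with $N_k=2^k$. Let $\bar F^k$ be the average of $2^k$ fresh sampled gradients of $f+g$ at $z^k$, and put $\lambda^k\triangleq(MM^T)^{-1}M\bar F^k$. Then $(z^k;\lambda^k)\to(z^*;\lambda^*)$ a.s., with mean-squared error $\mathcal O(2^{-k})$ after $\mathcal O(k)$ ADMM steps and $\mathcal O(2^k)$ samples. Here, as in [1], the constants depend on the problem.*

*Proof.* The gradient of $f+g$ at $z^*$ is $M^T\lambda^*$. The bias-variance decomposition therefore gives

$$\lambda_{\min}(MM^T)\,\mathbb E\|\lambda^k-\lambda^*\|^2\le L^2\,\mathbb E\|z^k-z^*\|^2+2G^22^{-k}.$$

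Apply Theorem 4. The mean-squared errors are summable, which gives a.s. convergence. $\blacksquare$

### B. Distributed robust regression

Replace the squared losses in the distributed regression problem of [1] by regularized absolute losses. Thus $f(x)=\mathbb E|l_1^Tx-o_1|+\frac\mu2\|x\|^2$ for random features $l_1$ and an integrable response $o_1$, and $g$ is defined similarly from $(l_2,o_2)$. Restrict both variables to balls of radius $\rho_0$ about the origin, and couple them by $Ax=y$.

The origin is feasible and interior to the balls, so a KKT point exists. Assumption 3 holds with $G=\max_i(\mathbb E\|l_i\|^2)^{1/2}+\mu\rho_0$. For discrete data these functions are in general not differentiable. Theorem 1 then does not apply, while Theorem 4 does.

## V. Concluding Remarks

Once the penalty matrix is learned, smoothness is needed neither for the geometric rate of stochastic inexact ADMM nor for its $\mathcal O(1/\epsilon)$ sample complexity. The rate depends only on the number of coupling constraints, and the leading sample term is optimal.

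The result has several limitations. For smooth, well-conditioned problems with large $p$, the step count in [1] can be smaller than ours. Unconstrained problems require a bound on the size of the solution. Each SA update minimizes a quadratic over the local set, which costs more than a gradient step. The analysis assumes exact arithmetic, its absolute constants are very large, and we report no numerical experiments. We do not know whether $p^{3/2}$ can be lowered to $p$ while keeping the optimal sample complexity.

## References

[1] Y. Xie and U. V. Shanbhag, "SI-ADMM: A stochastic inexact ADMM framework for stochastic convex programs," arXiv:1711.05286.

[2] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, 2011.

[3] W. Deng and W. Yin, "On the global and linear convergence of the generalized alternating direction method of multipliers," *J. Sci. Comput.*, 2016.

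[4] H. Ouyang, N. He, L. Tran and A. Gray, "Stochastic alternating direction method of multipliers," *ICML*, 2013.

[5] S. Azadi and S. Sra, "Towards an optimal stochastic alternating direction method of multipliers," *ICML*, 2014.

[6] W. Deng, H. Song, H. Wang and J. Yang, "Faster stochastic ADMM for nonsmooth composite convex optimization in Hilbert space," arXiv:2603.09447.

[7] G. Lan, "Gradient sliding for composite optimization," *Math. Program.*, 2016.

[8] G. Lan, S. Lee and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, 2020.

[9] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[10] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford and K. Tian, "ReSQueing parallel and private stochastic convex optimization," *FOCS*, 2023.

[11] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

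[12] P. M. Vaidya, "A new algorithm for minimizing convex functions over convex sets," *Math. Program.*, 1996.

[13] A. Marsden, L. O'Carroll, A. Sidford and C. Zhang, "Isotropic noise in stochastic and quantum convex optimization," 2025.

[14] B. S. He, H. Yang and S. L. Wang, "Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities," *J. Optim. Theory Appl.*, 2000.

[15] D. Applegate et al., "Practical large-scale linear programming using primal-dual hybrid gradient," *NeurIPS*, 2021.

[16] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Automat. Control*, 2017.

[17] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, 1985.

[18] J. Dunagan and S. Vempala, "A simple polynomial-time rescaling algorithm for solving linear programs," *Math. Program.*, 2008.

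[19] J. Eckstein and D. P. Bertsekas, "On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators," *Math. Program.*, 1992.

[20] A. Nazin, A. Nemirovsky, A. Tsybakov and A. Juditsky, "Algorithms of robust stochastic optimization based on mirror descent method," *Autom. Remote Control*, 2019.

[21] D. L. Burkholder, "Sharp inequalities for martingales and stochastic integrals," *Astérisque* 157–158, 1988.

## Appendix

**Proof of Proposition 2.** Constants in $\lesssim$ may depend on $K=2^{15}$, but not on $C$, $\theta$ or $\ell$. The input of the cycle is fixed, so $D$ is deterministic. All variables are bounded because $\mathcal X$ and $\mathcal Y$ are.

For a real sequence $(a_i)$ indexed by $1-\ell\le i\le\ell$, let $\operatorname{Var}(a)$ and $\|a\|_\pi$ be its variance and $L^2$ norm under $\pi$. Since $\sum_j\kappa_j^2\ge1$, we have $\pi_i\le\kappa_i^2\le\kappa_i$, and hence $\|a\|_\pi\le\sum_i\kappa_i|a_i|$. Note also that $\kappa_0\ge\frac12$ and $\Lambda\ge\delta+\sum_i\kappa_i\chi_i$. Put

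$$e_s\triangleq s_0-s^*,\quad e_v\triangleq v_0-v^*,\quad \Theta_0\triangleq\Theta(R,w_0)=\|e_s+e_v\|^2,\quad \Theta'\triangleq\Theta(R',w'),$$

$$\varrho\triangleq\sum_i\kappa_i(\omega_i+\chi_i),\qquad X_i\triangleq\langle w_i-w_0,w^*-w_0\rangle,\qquad Y\triangleq\tau\langle\eta,w^*-w_0\rangle .$$

Steps 1–3 hold on every sample path. Steps 4–6 take expectations.

**Step 1: the effect of rescaling.** The matrix $E$ is symmetric, so the new scaled solution is $(e^Es^*;e^{-E}v^*)$. Hence

$$\Theta'=\|e^Ee_s\|^2+\|e^{-E}e_v\|^2+2\langle e_s,e_v\rangle .$$

Because $\operatorname{tr}\Sigma_s+\operatorname{tr}\Sigma_v\le\sum_i\pi_i\|u_i-u_0\|^2\le\Lambda$, we have $\|E\|\le\theta$ and $E^2\preceq2\theta^2(\Sigma_s+\Sigma_v)/\Lambda$. Moreover, $e^{\pm2E}\preceq\mathrm{Id}\pm2E+4E^2$. Define

$$\text{Gain}\triangleq e_s^T\Sigma_se_s+e_v^T\Sigma_ve_v,\qquad \text{Loss}\triangleq e_v^T\Sigma_se_v+e_s^T\Sigma_ve_s .$$

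As $\theta\le\frac18$,

$$\Theta'-\Theta_0\le\frac{2\theta}\Lambda(\text{Loss}-\text{Gain})+\frac{8\theta^2}\Lambda(\text{Loss}+\text{Gain})\le\frac\theta\Lambda(3\,\text{Loss}-\text{Gain}).$$

Up to sign and an additive constant, $X_i=\langle s_i+v_i,e_s+e_v\rangle$. This is a sum of four terms, so $\operatorname{Var}(X)\le4(\text{Gain}+\text{Loss})$. Therefore

$$\Theta'-\Theta_0\le\frac\theta\Lambda\Big(4\,\text{Loss}-\tfrac14\operatorname{Var}(X)\Big). \tag{11}$$

**Step 2: the loss.** By Lemma 3(iii), the sequences $\langle s_i,e_v\rangle$ and $\langle v_i,e_s\rangle$ equal $\Pi_i$ and $\Pi_i^*$, respectively, up to constants and errors of size at most $Z_0+Z_i+\chi_i$. Since $Z_i\le\omega_i/2$, these errors have $\pi$-norm at most $2\varrho$. By Lemma 3(ii), both $\|\Pi\|_\pi$ and $\|\Pi^*\|_\pi$ are at most $\|\Gamma\|_\pi+\varrho$. Thus

$$\text{Loss}\le2(\|\Gamma\|_\pi+3\varrho)^2\le4\|\Gamma\|_\pi^2+36\varrho^2. \tag{12}$$

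**Step 3: the variance of $X$ dominates the loss.** By (3),

$$\langle r_j,w^*-w_0\rangle=\Gamma_j+\varepsilon_j,\qquad \varepsilon_j\triangleq\|r_j\|^2-\omega_j+\langle r_j,w_j-w_0\rangle. \tag{13}$$

Here $|\varepsilon_j|\le\omega_j+2\chi_j$, so $\sum_j\kappa_j|\varepsilon_j|\le2\varrho$.

Let $\mathbf 1_j$ be the sequence equal to $1$ for $i>j$ and to $0$ otherwise. Up to an additive constant,

$$X=X^\circ+\sum_{j<\ell}\varepsilon_j\mathbf 1_j,\qquad X^\circ\triangleq W+Y\mathbf 1_0,\qquad W\triangleq\sum_{j<\ell}\Gamma_j\mathbf 1_j .$$

Put $\varsigma_j\triangleq\operatorname{Var}(\mathbf 1_j)=\pi\{i\le j\}\,\pi\{i>j\}$. By symmetry, $\varsigma_0=\frac14$. Summing the geometric tail gives $\varsigma_j\le2K\pi_j\le2K\kappa_j^2$. The triangle inequality for standard deviations then gives $\operatorname{Var}(X-X^\circ)\le8K\varrho^2$, and so

$$\operatorname{Var}(X)\ge\tfrac12\operatorname{Var}(X^\circ)-8K\varrho^2. \tag{14}$$

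The sequences $\mathbf 1_j$ have nonnegative covariances, and $\Gamma_j\ge0$. Consequently

$$\operatorname{Var}(X^\circ)\ge\tfrac14Y_+^2,\qquad \sum_{j<\ell}\varsigma_j\Gamma_j^2\le\operatorname{Var}(W)\le2\operatorname{Var}(X^\circ)+\tfrac12Y^2. \tag{15}$$

Call $j$ *interior* if $K-\ell<j\le\ell-K$. For such $j$, one factor of $\varsigma_j$ is at least $\frac12$. The other contains $K$ weights, each at least $\pi_j/e$. Hence $\pi_j\le6\varsigma_j/K$.

For every other $j$, the choice of $\ell$ gives $\kappa_j\le\theta/p$, while (13) gives $\Gamma_j\le\|r_j\|\sqrt{\Theta_0}+|\varepsilon_j|$. These indices therefore contribute at most $2(\theta/p)\Lambda\Theta_0+8\varrho^2$ to $\|\Gamma\|_\pi^2$. Together with (15), this shows

$$\|\Gamma\|_\pi^2\le\frac{12}K\operatorname{Var}(X^\circ)+\frac3KY^2+\frac{2\theta}p\Lambda\Theta_0+8\varrho^2. \tag{16}$$

Insert (12), (14) and (16) into (11). The coefficient of $\operatorname{Var}(X^\circ)$ inside the bracket is $192/K-\frac18\le-\frac1{16}$, and that of $\varrho^2$ is $272+2K\le3K$. The first inequality in (15) now gives

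$$\Theta'-\Theta_0\le\theta\Big(-\frac{Y_+^2}{64\Lambda}+\frac{48\,Y^2}{K\Lambda}+\frac{32\theta}p\Theta_0+\frac{3K\varrho^2}\Lambda\Big). \tag{17}$$

**Step 4: the size of $\Lambda$.** Lemma 1(ii) implies $\|r^\circ(w+r^\circ(w))\|\le\|r^\circ(w)\|$, and hence

$$\|r^\circ(w_{j+1})\|\le\|r^\circ(w_j)\|+\|w_{j+1}-w_j-r^\circ(w_j)\| .$$

By Lemma 3(i), the last term is $\lesssim\sqrt{Z_j}$, with an additional $\tau$ when $j=0$. Also $d_0\le2\tau^2$.

For $i\ge1$, put $\alpha_i\triangleq\tau+\sum_{j=0}^i\sqrt{Z_j}$. We obtain $\|r_j\|\lesssim\alpha_i$ for $0\le j\le i$, and so $\|w_i-w_0\|\lesssim i\alpha_i$. Lemmas 1(ii) and 3(i) then give $\chi_i\lesssim i^2\alpha_i^2$. Therefore

$$\sum_{i\ge1}\kappa_i\chi_i\lesssim\tau^2+\sum_{i\ge1}\kappa_i\,i^3\sum_{j=0}^iZ_j. \tag{18}$$

Let $\mathcal H$ be the history before the samples of step $0$ are drawn. It determines $w_0$ and is independent of $\eta$. Given $(\mathcal H,\eta)$, the last sum in (18) has mean $\lesssim\delta$. Since $\tau^2\ge\delta$,

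$$\mathbb E[\Lambda/\tau^2\mid\mathcal H,\eta]\le C+c_1$$

for an absolute constant $c_1$. **Fix $C\triangleq\max\{1,c_1\}$.** Jensen's inequalit give $\mathbb E[\tau^2/\Lambda\mid\mathcal H,\eta]\ge1/(2C)$, while $\tau^2/\Lambda\le1/C$ always.

Given $\mathcal H$, the variable $\langle\eta,w^*-w_0\rangle$ is symmetric with second moment $\Theta_0/p$. Thus

$$\mathbb E\Big[\frac{Y_+^2}\Lambda\Big]\ge\frac{\mathbb E[\Theta_0]}{4Cp},\qquad \mathbb E\Big[\frac{Y^2}\Lambda\Big]\le\frac{\mathbb E[\Theta_0]}{Cp}. \tag{19}$$

**Step 5: the remain term.** Put $\mathcal Z\triangleq\sum_i\kappa_iZ_i$, so that $\mathbb E[\mathcal Z^2]\lesssim\delta^2$. Cauchy–Schwarz gives $\varrho\lesssim\Lambda+\mathcal Z+\sqrt{D(\Lambda+\mathcal Z)}$. Since $\Lambda\ge\delta$,

$$\mathbb E[\varrho^2/\Lambda]\lesssim\mathbb E\big[\Lambda+\mathcal Z^2/\delta+D+D\mathcal Z/\delta\big]\lesssim\mathbb E[\Lambda]+D+\delta .$$

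By (18), $\mathbb E[\Lambda]\lesssim C\,\mathbb E[\tau^2]$.

Let $\mathcal S\triangleq\sum_{i<0}d_i$. Lemmas 1(ii) and 3(i) give

$$d_0\lesssim d_{-1}+Z_{-1}+Z_0,\qquad \|u_i-u_0\|^2\lesssim|i|\,\mathcal S+Z_i+Z_0\quad(i<0).$$

Because $\sum_i|i|\kappa_i\lesssim1$, it follows that $\mathbb E[\tau^2]\lesssim\mathbb E[\mathcal S]+\delta$. Hence, for an absolute constant $c_2\ge1$,

$$\mathbb E[\varrho^2/\Lambda]\le c_2C\big(\mathbb E[\mathcal S]+D+\delta\big). \tag{20}$$

**Step 6: conclusion.** **Fix $\theta\triangleq1/(12Kc_2C)$ and $\gamma\triangleq\theta/(1024\,C)$.** Then $48/K\le\frac1{512}$, $32\theta\le1/(1024\,C)$ and $3K\theta c_2C=\frac14$. Taking expectations in (17) and using (19) and (20),

$$\mathbb E[\Theta']\le\Big(1-\frac\gamma p\Big)\mathbb E[\Theta_0]+\frac14\big(\mathbb E[\mathcal S]+D+\delta\big).$$

Summing (8) over $i<0$ gives, for an absolute constant $c_3$,

$$\mathbb E[\Theta_0]\le\Theta(R,w)-\tfrac12\mathbb E[\mathcal S]+c_3\ell(D+\delta).$$

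Since $1-\gamma/p\ge\frac12$, the terms in $\mathbb E[\mathcal S]$ have a nonpositive sum. The proposition follows with $c_0\triangleq c_3+\frac14$. $\blacksquare$
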